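# The inner iteration budget of the augmented Lagrangian method for nonconvex optimization with equality and inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of the augmented Lagrangian method (ALM) asks that every subproblem be solved to a tolerance, whereas implementations stop the inner solver after a set number of steps. We determine how many steps are needed on nonconvex problems whose constraints satisfy an error bound. We study the feasible-start ALM with superlinearly growing penalties $\rho_k$, in which the $k$-th subproblem is replaced by $N_k$ proximal gradient steps. It reaches approximate KKT points of all such problems if and only if $\sum_k N_k/\rho_k=\infty$. The multipliers are not damped, safeguarded, or assumed bounded. With a constant budget, even a single step, the same condition makes every limit point a KKT point. Under the Mangasarian–Fromovitz condition, the unmodified method with any constant budget and a suitable penalty needs $O(\varepsilon^{-3})$ gradient evaluations. In contrast, with a constant budget, the adaptive rules with geometric growth and with growth $k^\alpha$, $\alpha>1$, both stall on a linear program in two variables.

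**2020 AMS Subject Classification:** Primary 90C30, 65K05; Secondary 90C26, 49M37.

## 1 Introduction

This paper concerns the nonlinear program
$$
\operatorname*{minimize}_{x\in\mathbb R^n}\ f(x):=f_1(x)+f_2(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le0. \tag{1.1}
$$
The functions $f_1:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^m$ are smooth and need not be convex. The convex term $f_2$ is accessed through its proximal mapping.

Write $c=(h,g)$, and let $\Pi$ be the projection onto $\mathbb R^p\times\mathbb R^m_+$. The augmented Lagrangian method (ALM) [8, 14, 16] is built on the function
$$
\mathcal L_\rho(x,\lambda):=f_1(x)+\tfrac1{2\rho}\big(\|\Pi(\lambda+\rho c(x))\|^2-\|\lambda\|^2\big).
$$
Its $k$-th iteration computes an approximate minimizer $x^{k+1}$ of $\mathcal L_{\rho_k}(\cdot,\lambda^k)+f_2$ and then applies the classical update
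$$
\lambda^{k+1}=\Pi(\lambda^k+\rho_kc(x^{k+1})). \tag{1.2}
$$
Adeoye, Latafat and Bemporad [1], building on [6, 7], showed that this scheme and its proximal variant reach approximate KKT points without safeguarding the multipliers. They use a feasible starting point and a penalty schedule that grows faster than $k$. Like the classical theory [3], their proof needs every subproblem to be solved to a prescribed tolerance.

### 1.1 Motivation and contributions

In practice the inner solver has an iteration cap, and (1.2) is applied when the cap is reached. In embedded control the cap can be a few gradient steps [5].

The experiments in [1] suggest that the cap interacts with the penalty. With a proximal gradient solver capped at 5000 steps, geometric penalty growth stalls on several instances where polynomial growth succeeds. The theory in [1] does not separate the two, since its growth condition admits geometric and polynomial schedules alike.

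We therefore ask how much inner work the method needs. We replace the $k$-th subproblem by $N_k$ warm-started proximal gradient steps, with stepsize of order $1/\rho_k$ and no accuracy test. Our results are the following.

1. **An exact condition on the budget.** Under an error bound for the constraints, the method reaches an $\varepsilon$-KKT point for every $\varepsilon>0$ whenever
$$
\sum_kN_k/\rho_k=\infty \tag{1.3}
$$
(Theorem 3.2). No problem constant has to be known. The condition is also necessary (Theorem 6.1). For the schedule $\rho_k\sim k^\alpha$ recommended in [1], a budget $N_k\sim k^{\alpha-1}$ suffices. The generic bound for solving the subproblem to tolerance $\tau$ is of order $k^{\alpha+1}\tau^{-2}$ steps [7, Lemma 3.3].

2. **One step per multiplier update is enough.** If $N_k$ is constant and (1.3) holds, every limit point is a KKT point. This includes problems whose multiplier sets are unbounded.

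3. **A rate for the unmodified method.** Under the Mangasarian–Fromovitz constraint qualification (MFCQ), we bound the KKT residual for every constant budget and every nondecreasing penalty sequence that starts high enough (Theorem 5.1). A suitable penalty gives $O(\varepsilon^{-3})$ gradient evaluations.

#### 1.1.1 Adaptive penalty updates

The third result also covers the adaptive rule of [1], with one penalty for all constraints. This rule sets $\rho_{k+1}=\max\{\xi\rho_k,\phi(k+1)\}$ when feasibility fails to improve. With a constant budget, and in the setting of Theorem 5.1, it succeeds on all problems exactly when $\xi=1$ and $\sum_k1/\phi(k)=\infty$ (Corollary 5.2 and Theorem 6.1). Thus $\phi(k)\sim k\log k$ is safe, while $k^{1.01}$ and geometric growth can stall.

### 1.2 Other related work

To our knowledge, existing guarantees for nonconvex constraints solve the subproblems, modify (1.2), or assume linear independence of the constraint gradients (LICQ) or bounded multipliers.

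Subproblems are solved to a tolerance in [1, 3, 7, 9, 11, 17, 18]. Single-loop methods with modified or absent dual updates are analyzed in [2, 13].

The closest rate under MFCQ is due to Zhu and Li [21]. From a feasible start they obtain $O(\varepsilon^{-3})$ iterations for convex-composite inequality constraints. Their method truncates and regularizes the dual variable, smooths the primal one, and solves a prox-linear subproblem at each iteration. For compositions with a Lipschitz outer function, dual regularization and extrapolation give $O(\varepsilon^{-5/2})$ [10].

The closest result that keeps (1.2) and solves no nonlinear subproblem is due to Liu, Deng, Wang and Wen [12]. It takes one Gauss–Newton step per update and attains $O(\varepsilon^{-2})$ with a fixed penalty. It requires uniform LICQ, equality constraints only, and $f_2=0$. Our exponent does not improve on [10, 12]. What is new is that the classical update works with plain gradient steps, with inequalities and a nonsmooth term, and under much weaker regularity.

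Several ingredients are borrowed. The first multiplier estimate in Lemma 4.4 is the feasible-start argument of [1, 6, 7]. For convex problems and a single inner step, inequalities like (4.7) underlie the linearized ALM [19]. The use of a Moreau envelope as a Lyapunov function comes from Davis and Drusvyatskiy [4]. The averaging in Section 5 resembles the smoothing step of Zhang and Luo [20], although here it appears only in the proof.

### 1.3 Organization

Section 2 lists the assumptions. Section 3 states the algorithm and the main theorem, which Section 4 proves. Section 5 treats the method without restarts and derives its complexity. Section 6 shows that the summability conditions are necessary.

### 1.4 Notations

Norms are Euclidean, and $J$ is the Jacobian of $c$. We set $K:=\{0\}^p\times\mathbb R^m_-$ and $K^\circ:=\mathbb R^p\times\mathbb R^m_+$, so the constraints read $c(x)\in K$. The function $a\mapsto\|\Pi(a)\|=\operatorname{dist}(a,K)$ is sublinear and $1$-Lipschitz. Further,
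$$
\Omega:=\operatorname{dom}f_2,\quad v(x):=\|\Pi(c(x))\|,\quad X:=\{x\in\Omega\mid v(x)=0\},\quad d(x):=\operatorname{dist}(x,X).
$$
The normal cone of $\Omega$ is $\mathcal N_\Omega$. The letter $C$ denotes a positive constant that may change between occurrences and never depends on an iteration index.

## 2 Assumptions and preliminaries

**Assumption 2.1 (Problem assumptions).** The following are in force throughout.

1. The derivatives of $f_1$, $h$ and $g$ are locally Lipschitz continuous.
2. The function $f_2$ is proper, closed and convex, $\Omega$ is compact, and $f_2$ is Lipschitz continuous on $\Omega$.
3. A point $x^0\in X$ is known.
4. There is $\kappa>0$ such that $d(x)\le\kappa v(x)$ for all $x\in\Omega$.

By compactness, item 4 is equivalent to a local error bound at each feasible point. It is preserved when redundant constraints are added. By Robinson's theorem [15], the local error bound holds at $x\in X$ if MFCQ holds there, that is, if
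$$
\lambda\in K^\circ,\quad\langle\lambda,c(x)\rangle=0,\quad-J(x)^\top\lambda\in\mathcal N_\Omega(x)\quad\Longrightarrow\quad\lambda=0. \tag{2.1}
$$

We set $f^\star:=\min_\Omega f$. We fix $L\ge1$ such that, on $\Omega$, the maps $f,f_2,c,\nabla f_1,J$ are $L$-Lipschitz and $\|c\|,\|\nabla f_1\|,\|J\|\le L$. The following notion is that of [1], with Euclidean norms.

**Definition 2.2 ($\varepsilon$-KKT optimality).** A pair $(x,\lambda)\in\Omega\times K^\circ$ is an *$\varepsilon$-KKT pair* if
$$
\|x-\operatorname{prox}_{f_2}(x-\nabla f_1(x)-J(x)^\top\lambda)\|\le\varepsilon,\qquad v(x)\le\varepsilon,\qquad\lambda_{p+i}=0\ \text{ if }g_i(x)<-\varepsilon.
$$
We then call $x$ an *$\varepsilon$-KKT point*, or a *KKT point* if $\varepsilon=0$. The infimum of all $\varepsilon$ for which $x$ is an $\varepsilon$-KKT point is denoted by $R(x)$.

Since the proximal mapping is nonexpansive, the first quantity is at most $\operatorname{dist}(-\nabla f_1(x)-J(x)^\top\lambda,\partial f_2(x))$. By continuity, $R$ tends to zero along any sequence in $\Omega$ that converges to a KKT point.

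We need two standard facts on exact penalties. They are proved in Appendix A.

**Lemma 2.3 (Exact penalty optimality).**

1. Let $\varphi:\mathbb R^n\to\mathbb R$ be convex, $M>0$ and $b\in\mathbb R^{p+m}$. Let $y\in\Omega$ be a local minimizer of $f+\varphi+M\|\Pi(c(\cdot)-b)\|$. Then there is $\lambda\in K^\circ$ with $\|\lambda\|\le M$, with $\lambda_{p+i}=0$ if $g_i(y)<b_{p+i}$, and with
$$0\in\nabla f_1(y)+J(y)^\top\lambda+\partial f_2(y)+\partial\varphi(y).$$
2. If $\bar x\in X$ is not a KKT point, there is $\delta\in(0,1)$ such that no $y\in X$ with $\|y-\bar x\|\le\delta$ is a local minimizer of $f+\delta\|\cdot-y\|$ over $X$.

## 3 A truncated feasible-start ALM

Write $\mathcal L_k:=\mathcal L_{\rho_k}(\cdot,\lambda^k)$ and $\Psi_k:=\mathcal L_k+f_2$.

---

**Algorithm 1** (Truncated feasible-start ALM)

**Require:** $x^0\in X$, $\lambda^0\in K^\circ$, $\sigma>0$, a level $\bar f\in(f(x^0),\infty]$, nondecreasing penalties $\rho_k>0$, and nondecreasing integer budgets $N_k\ge1$.

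For $k=0,1,2,\dots$

1. Set $\hat x^k=x^k$ if $\Psi_k(x^k)\le\bar f$. Otherwise *restart* by setting $\hat x^k=x^0$.
2. Set $\eta_k=\sigma/\rho_k$ and $z^0=\hat x^k$. For $j=0,\dots,N_k-1$ compute
$$z^{j+1}=\operatorname{prox}_{\eta_kf_2}(z^j-\eta_k\nabla\mathcal L_k(z^j)),\qquad\Delta^j=z^{j+1}-z^j.$$
If one of these steps violates
$$\mathcal L_k(z^{j+1})\le\mathcal L_k(z^j)+\langle\nabla\mathcal L_k(z^j),\Delta^j\rangle+\tfrac1{4\eta_k}\|\Delta^j\|^2, \tag{3.1}$$
halve $\sigma$ and repeat step 2.
3. Set $x^{k+1}=z^{N_k}$ and $\lambda^{k+1}=\Pi(\lambda^k+\rho_kc(x^{k+1}))$.

---

Step 1 is the restart of [1], with the level $f(x^0)$ raised by an arbitrary positive amount. It leaves the multiplier unchanged. There is no explicit proximal term, because truncation acts as one with stepsize
$$\gamma_k:=N_k\eta_k$$
(Lemma 4.3).

**Assumption 3.1 (Growth of the penalties).** We have $k/\rho_k\to0$ and $\sup_k\rho_{k+1}/\rho_k<\infty$. If the budgets are bounded, then also $\rho_{k+1}/\rho_k\to1$.

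The first two requirements are the growth condition of [1]. All three hold for $\rho_k=(k+1)^\alpha$ with $\alpha>1$, and for $\rho_k=(k+1)\log(k+2)$. The latter choice satisfies (1.3) for every budget.

**Theorem 3.2 ($\varepsilon$-KKT points from truncated subproblems).** Suppose that Assumptions 2.1 and 3.1 hold, that $\bar f<\infty$, and that $\sum_kN_k/\rho_k=\infty$. Then, for every $\varepsilon>0$, Algorithm 1 generates an $\varepsilon$-KKT point after finitely many inner steps. More precisely, let $N_\infty:=\lim_kN_k\in[1,\infty]$.

1. We have $\|\lambda^k\|=O(\sqrt k)$ and $d(x^{k+1})=O(\sqrt k/\rho_k)$.
2. There is $C$, independent of the budgets, with the following property. For every $\varepsilon>C/\sqrt{N_\infty}$ and infinitely many $k$, some inner iterate $z$ of iteration $k$ forms an $\varepsilon$-KKT pair with $\Pi(\lambda^k+\rho_kc(z))$.
3. If $N_\infty<\infty$, then there are finitely many restarts, $f(x^k)$ converges, and every limit point of $(x^k)$ is a KKT point.

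The proof is at the end of Section 4. Its main difficulty is item 3. Our estimates allow a multiplier update to raise the augmented Lagrangian by an amount of order $1/\rho_k$. At residual $\varepsilon$, a block of $N$ inner steps lowers it by an amount of order $N\varepsilon^2/\rho_k$. This balance gives item 2, but nothing below the accuracy $N^{-1/2}$.

Under LICQ one would bound the multiplier increments by the primal steps. That is not possible here. Instead, we replace the fixed comparison point $x^0$ of [1] by a proximal point of the constrained problem, which moves with the iterates.

**Remark 3.3 (Scope).** The theorem of [1] needs no constraint qualification and only $C^1$ data, so it is not contained in Theorem 3.2. Also, item 3 concerns the primal iterates. We do not claim that $(\lambda^k)$ converges, or that $\lambda^k$ is the multiplier certifying the limit points.

## 4 Convergence analysis

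Define the trial multiplier and the constraint residual by
$$
\Lambda_k(x):=\Pi(\lambda^k+\rho_kc(x)),\qquad r_k(x):=\frac{\Lambda_k(x)-\lambda^k}{\rho_k},\qquad r^{k+1}:=r_k(x^{k+1}).
$$
Decomposing $\lambda^k+\rho_kc(x)$ into its projections on $K^\circ$ and $K$ gives
$$
c(x)-r_k(x)\in K,\qquad\langle\Lambda_k(x),c(x)-r_k(x)\rangle=0. \tag{4.1}
$$
Hence $v(x)\le\|r_k(x)\|$, and
$$
\Psi_k(x)=f(x)+\frac{\|\Lambda_k(x)\|^2-\|\lambda^k\|^2}{2\rho_k}=f(x)+\langle\Lambda_k(x),c(x)\rangle-\frac{\rho_k}2\|r_k(x)\|^2. \tag{4.2}
$$
By sublinearity, for $x\in\Omega$,
$$
\|\Lambda_k(x)\|\le\|\lambda^k\|+\rho_kv(x)\le\|\lambda^k\|+L\rho_kd(x). \tag{4.3}
$$
In particular $\Psi_k(x^0)\le f(x^0)$, so $\Psi_k(\hat x^k)\le\min\{\bar f,\Psi_k(x^k)\}$.

From (4.1) we also have $\|\Lambda_{k+1}(x^{k+1})\|\le\|\lambda^{k+1}+\rho_{k+1}r^{k+1}\|$. Together with (4.2), this yields
$$
\Psi_{k+1}(\hat x^{k+1})\le\Psi_k(x^{k+1})+\rho_{k+1}\|r^{k+1}\|^2. \tag{4.4}
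$$

The gradient $\nabla\mathcal L_k=\nabla f_1+J^\top\Lambda_k$ is Lipschitz on $\Omega$ with constant $L_k:=L(1+\|\lambda^k\|)+2L^2\rho_k$. Thus (3.1) holds whenever $\eta_kL_k\le1/2$, and step 2 terminates. Below, $\sigma$ and $z^j$ refer to the accepted pass of step 2, and
$$
\ell_k:=L\big(1+\max_j\|\Lambda_k(z^j)\|\big),\qquad D_{k,j}:=\tfrac\sigma2\|r_k(z^j)\|^2+\tfrac14\|\Delta^j\|^2,\qquad D_k:=\sum_{j<N_k}D_{k,j}.
$$

**Lemma 4.1 (One inner step).** For $j<N_k$ and $y\in\Omega$,
$$
\Psi_k(z^{j+1})\le\Psi_k(z^j)-\tfrac3{4\eta_k}\|\Delta^j\|^2, \tag{4.5}
$$
$$
\|\Lambda_k(z^{j+1})\|^2\le\|\Lambda_k(z^j)\|^2+\sigma L^2, \tag{4.6}
$$
$$
\tfrac12\|z^{j+1}-y\|^2+\eta_k\big[\Psi_k(z^{j+1})-f(y)\big]+D_{k,j}\le\tfrac{1+\eta_k\ell_k}2\|z^j-y\|^2+\eta_k\ell_kv(y). \tag{4.7}
$$
Moreover, $(z^{j+1},\Lambda_k(z^{j+1}))$ is an $\varepsilon$-KKT pair for $\varepsilon=\max\{(\eta_k^{-1}+L_k)\|\Delta^j\|,\ \|r_k(z^{j+1})\|\}$.

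*Proof.* Write $z=z^j$ and $\Lambda=\Lambda_k(z)$. Strong convexity of the proximal subproblem and (3.1) give
$$
\Psi_k(z^{j+1})+\frac{\|\Delta^j\|^2}{4\eta_k}+\frac{\|z^{j+1}-y\|^2}{2\eta_k}\le\mathcal L_k(z)+\langle\nabla\mathcal L_k(z),y-z\rangle+f_2(y)+\frac{\|y-z\|^2}{2\eta_k}.
$$
The choice $y=z$ gives (4.5). By (4.2), the first two terms on the right add up to
$$
f_1(z)+\langle\nabla f_1(z),y-z\rangle+\langle\Lambda,c(z)+J(z)(y-z)\rangle-\tfrac{\rho_k}2\|r_k(z)\|^2.
$$
This is at most $f_1(y)+\langle\Lambda,c(y)\rangle+\frac{\ell_k}2\|y-z\|^2-\frac{\rho_k}2\|r_k(z)\|^2$. Since $\Lambda\in K^\circ$, we have $\langle\Lambda,c(y)\rangle\le\ell_kv(y)$, and (4.7) follows.

By (4.2) and (4.5), the increase of $\|\Lambda_k\|^2$ is at most $2\rho_k\big(L\|\Delta^j\|-\frac3{4\eta_k}\|\Delta^j\|^2\big)\le\sigma L^2$. This is (4.6).

Finally, $\nabla\mathcal L_k(z^{j+1})-\nabla\mathcal L_k(z)-\Delta^j/\eta_k$ belongs to $\nabla\mathcal L_k(z^{j+1})+\partial f_2(z^{j+1})$. This bounds the first quantity in Definition 2.2. The other two conditions follow from (4.1). ∎

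Comparison with $x^0$ lets $\|\lambda^k\|^2$ grow by $O(\rho_k)$ per iteration. Comparison with the nearest feasible point reduces this to $O(1)$, whatever the budget.

**Lemma 4.2 (Multipliers control).** Let
$$
C_0:=4+\frac{2\kappa^2}\sigma,\qquad q:=\frac{2C_0}{2C_0+1},\qquad w_k:=\Big(\sigma\sum_{i=1}^{N_k}q^i\Big)^{-1}.
$$
If $2C_0\eta_k\ell_k\le1$, then
$$
\|\lambda^{k+1}\|^2+w_k\rho_k^2\Big(d(x^{k+1})^2+\tfrac12\sum_{j<N_k}q^{N_k-j}D_{k,j}\Big)\le\|\lambda^k\|^2+w_kq^{N_k}\rho_k^2d(\hat x^k)^2+C, \tag{4.8}
$$
where $C$ depends only on $L$, $\kappa$ and $\sigma$.

*Proof.* Let $s_{k,j}:=d(z^j)+\|\Delta^j\|$. Since $d(z^j)\le\kappa\|r_k(z^j)\|$, the Cauchy–Schwarz inequality gives
$$
s_{k,j}^2\le C_0D_{k,j}. \tag{4.9}
$$
Apply (4.7) with $y$ a nearest point to $z^j$ in $X$. Then $d(z^{j+1})\le\|z^{j+1}-y\|\le s_{k,j}$. With $A_j:=\|\Lambda_k(z^j)\|^2-\|\lambda^k\|^2$ we obtain
$$
\begin{aligned}
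d(z^{j+1})^2+\sigma\rho_k^{-2}A_{j+1}+2D_{k,j}&\le d(z^j)^2+\eta_k\ell_ks_{k,j}^2+2\eta_kLs_{k,j}\\
&\le d(z^j)^2+D_{k,j}+2C_0L^2\eta_k^2.
\end{aligned}
$$
Now $D_{k,j}\ge d(z^{j+1})^2/C_0$, and (4.6) gives $A_{j+1}\ge A_{N_k}-\sigma L^2(N_k-1-j)$. Therefore
$$
q^{-1}d(z^{j+1})^2+\tfrac12D_{k,j}+\sigma\rho_k^{-2}A_{N_k}\le d(z^j)^2+C(N_k-j)\rho_k^{-2}.
$$
Multiply by $q^{N_k-j}$ and sum over $j$. The distances telescope, and $\sum_iiq^i<\infty$. Multiplying by $w_k\rho_k^2$ and using $w_k\le1/(\sigma q)$ gives (4.8). ∎

**Lemma 4.3 (Truncation as a proximal term).** Let $N_k=N$ and $s_k:=d(\hat x^k)+\|x^{k+1}-\hat x^k\|$. Then
$$
s_k^2\le NC_0D_k,\qquad\ell_k\le C\big(1+\|\lambda^k\|+\rho_kd(\hat x^k)\big), \tag{4.10}
$$
where $C$ depends on $N$. If $8N\gamma_k\ell_k\le1$, then for all $y\in\Omega$,
$$
\begin{aligned}
&\tfrac12\|x^{k+1}-y\|^2+\tfrac{\gamma_k}{2\rho_k}\big(\|\lambda^{k+1}\|^2-\|\lambda^k\|^2\big)+\tfrac12D_k\\
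&\qquad\le\tfrac12\|\hat x^k-y\|^2+\gamma_k\big[f(y)-f(x^{k+1})+\ell_k\|\hat x^k-y\|^2+\ell_kv(y)\big].
\end{aligned} \tag{4.11}
$$

*Proof.* The first bound in (4.10) follows from $s_k\le\sum_js_{k,j}$ and (4.9). The second follows from (4.3) and (4.6).

For (4.11), sum (4.7) over $j$. Use $\Psi_k(z^{j+1})\ge\Psi_k(x^{k+1})$, the first expression in (4.2), and $\|z^j-y\|^2\le2\|\hat x^k-y\|^2+8ND_k$. ∎

**Lemma 4.4 (Growth of the multipliers).** Suppose that Assumption 3.1 holds and $\bar f<\infty$. Then $L_k/\rho_k$ is bounded, $\sigma$ is halved finitely often, and $\max_j\|r_k(z^j)\|\to0$. Moreover, $H_k:=\|\lambda^k\|^2+w_{k-1}\rho_{k-1}^2d(x^k)^2$ satisfies
$$
H_{k+1}+\omega\rho_k^2\|r^{k+1}\|^2\le H_k+C\quad\text{for all large }k. \tag{4.12}
$$
The constants $\omega,C>0$, the bound on $L_k/\rho_k$, and a positive lower bound on $\sigma$ can be chosen independently of the budgets.

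*Proof.* By (4.5), $\Psi_k(z^j)\le\bar f$, so $\|\Lambda_k(z^j)\|^2\le\|\lambda^k\|^2+2\rho_k(\bar f-f^\star)$. By induction,
$$
\max_j\|\Lambda_k(z^j)\|^2\le\|\lambda^0\|^2+2(k+1)\rho_k(\bar f-f^\star)=o(\rho_k^2).
$$
The same bound holds for $\|\lambda^k\|^2$. Hence $\max_j\|r_k(z^j)\|\to0$ and $\eta_k\ell_k\to0$, and $L_k/\rho_k$ has a bound that does not involve the budgets. A halving requires $\sigma>\rho_k/(2L_k)$. So $\sigma$ ranges over a finite set that does not depend on the budgets.

For large $k$, then, $\sigma$ is constant, Lemma 4.2 applies, and $(1-q)/(\sigma q)\le w_k\le w_{k-1}$. Assumption 3.1 gives $q^{N_k}\rho_k^2\le\rho_{k-1}^2$ for large $k$, whether or not the budgets are bounded. Since $d(\hat x^k)\le d(x^k)$, the right-hand side of (4.8) is at most $H_k+C$. Finally, $r_k$ is $L$-Lipschitz on $\Omega$, so $\|r^{k+1}\|^2\le CD_{k,N_k-1}$. This proves (4.12). ∎

The curvature $\ell_k$ may be unbounded. We therefore use a Moreau envelope whose parameter tends to zero. We also allow a perturbation $\chi$ of the objective, which will let us treat all limit points.

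**Lemma 4.5 (Envelope descent).** In the setting of Lemma 4.4, let $N_\infty<\infty$. Let $\chi:\mathbb R^n\to\mathbb R_+$ be $1$-Lipschitz, and put $\psi:=f+\chi$, $\theta_k:=\rho_k^{-1/2}$ and
$$
P_k(x):=\min_{y\in X}\Big\{\psi(y)+\frac{\|y-x\|^2}{2\theta_k}\Big\},\qquad V_k(x):=P_k(x)+\frac{\gamma_k}{2\theta_k\rho_k}\|\lambda^k\|^2.
$$
Let $y^k$ attain $P_k(\hat x^k)$, and let $u_k:=\|y^k-\hat x^k\|$.

1. We have $u_k\to0$, $V_k(x^k)-\psi(x^k)\to0$, and $V_k(x^0)\to\psi(x^0)$.
2. Suppose that $\chi(\hat x^k)-\chi(y^k)\le u_k^2/(4\theta_k)$ for all large $k$. Then there is a summable sequence $e_k\ge0$ such that, for all large $k$,
$$
V_{k+1}(x^{k+1})\le V_k(\hat x^k)-\frac{\gamma_k}8\Big(\frac{u_k}{\theta_k}\Big)^2+e_k. \tag{4.13}
$$

*Proof.* Take $k$ so large that $\sigma$ and $N_k=N$ are constant. By (4.12), $H_k=O(k)$. Hence
$$
\|\lambda^k\|+\rho_kd(x^k)=O(\sqrt k)=o(\sqrt{\rho_k}). \tag{4.14}
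$$
With (4.10) this gives $\theta_k\ell_k\to0$. In particular, (4.11) applies for large $k$.

The function $\psi$ is $2L$-Lipschitz on $\Omega$. This and comparison with a nearest feasible point give
$$
-2L^2\theta_k\le P_k(x)-\psi(x)\le2Ld(x)+\frac{d(x)^2}{2\theta_k}\qquad(x\in\Omega). \tag{4.15}
$$
The same comparison gives $u_k^2-d(\hat x^k)^2\le4L\theta_k(u_k+d(\hat x^k))$, so $u_k\le d(\hat x^k)+4L\theta_k$. The coefficient of $\|\lambda^k\|^2$ in $V_k$ equals $\frac12N\sigma\rho_k^{-3/2}$. Item 1 now follows from (4.14).

That coefficient is nonincreasing. Bound $P_{k+1}(x^{k+1})$ using the point $y^k$, and apply (4.11) with $y=y^k$, divided by $\theta_k$:
$$
\begin{aligned}
V_{k+1}(x^{k+1})\le{}&V_k(\hat x^k)-\frac{D_k}{2\theta_k}+\frac{\gamma_k}{\theta_k}\big[f(y^k)-f(x^{k+1})+\ell_ku_k^2\big]\\
&+\frac12\Big(\frac1{\theta_{k+1}}-\frac1{\theta_k}\Big)\|x^{k+1}-y^k\|^2.
\end{aligned} \tag{4.16}
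$$
Split the difference of objective values as
$$
f(y^k)-f(x^{k+1})=[\psi(y^k)-\psi(\hat x^k)]+[\chi(\hat x^k)-\chi(y^k)]+[f(\hat x^k)-f(x^{k+1})].
$$
Here $\psi(y^k)=P_k(\hat x^k)-u_k^2/(2\theta_k)$. By (4.15), the hypothesis on $\chi$, and $\theta_k\ell_k\le1/8$, the bracket in (4.16) is at most
$$
-\frac{u_k^2}{8\theta_k}+2Ls_k+\frac{s_k^2}{2\theta_k}.
$$
Since $\|x^{k+1}-y^k\|\le s_k+4L\theta_k$, the last term in (4.16) is at most
$$
\Big(\frac{\theta_k}{\theta_{k+1}}-1\Big)\frac{s_k^2}{\theta_k}+C(\theta_k-\theta_{k+1}).
$$
Recall that $s_k^2\le NC_0D_k$, that $\gamma_k/\theta_k\to0$, and that $\theta_k/\theta_{k+1}\to1$. For large $k$ we thus have
$$
2L\gamma_ks_k\le\tfrac14D_k+C\gamma_k^2,\qquad\Big(\frac{\gamma_k}{2\theta_k}+\frac{\theta_k}{\theta_{k+1}}-1\Big)s_k^2\le\tfrac14D_k.
$$
This gives (4.13) with $e_k=C(\rho_k^{-3/2}+\theta_k-\theta_{k+1})$. The sequence is summable because $k/\rho_k\to0$. ∎

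***Proof of Theorem 3.2.*** *Item 1.* This follows from $H_k=O(k)$ and the lower bound on $w_k$.

*Item 2.* Let $\bar\xi:=\sup_k\rho_{k+1}/\rho_k$, and define
$$
G_k:=\min_j\frac{\|\Delta^j\|}{\eta_k},\qquad W_k:=\Psi_k(\hat x^k)+\frac{\bar\xi H_k}{\omega\rho_k}.
$$
The sequence $W_k$ is bounded below, since $\Psi_k\ge f^\star-\|\lambda^k\|^2/(2\rho_k)$. By (4.4), (4.5) and (4.12), for large $k$,
$$
W_{k+1}\le W_k-\frac{N_k}{\rho_k}\Big(\frac{3\sigma}4G_k^2-\frac C{N_k}\Big).
$$
Condition (1.3) therefore forces $\liminf_kG_k^2\le4C/(3\sigma N_\infty)$. By Lemma 4.4, $\eta_kL_k$ is bounded and $\max_j\|r_k(z^j)\|\to0$. The last statement of Lemma 4.1 now gives item 2.

*Item 3.* First apply Lemma 4.5 with $\chi=0$. Suppose that there are infinitely many restarts, and let $k<k'$ be consecutive restart indices. Summing (4.13) gives
$$
V_{k'}(x^{k'})\le V_k(x^0)+\sum_{i\ge k}e_i.
$$
Thus $f(x^{k'})\le f(x^0)+o(1)$ as $k\to\infty$. By (4.2), (4.3) and (4.14), we also have $\Psi_{k'}(x^{k'})\le f(x^{k'})+o(1)$. Hence $\Psi_{k'}(x^{k'})<\bar f$ for large $k$, a contradiction.

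So $\hat x^k=x^k$ for all large $k$. The bounded sequence $V_k(x^k)$ is then nonincreasing up to summable errors. It converges, and so does $f(x^k)$.

Let $\bar x$ be a limit point. It is feasible by item 1. Suppose that it is not a KKT point. Take $\delta$ from Lemma 2.3(2), and apply Lemma 4.5 with
$$
\chi(x):=\tfrac\delta8\max\big\{0,\ \tfrac\delta2-\|x-\bar x\|\big\}.
$$
We claim that, for large $k$,
$$
\chi(x^k)>0\quad\Longrightarrow\quad u_k/\theta_k\ge\delta/2. \tag{4.17}
$$
Indeed, if $\chi(x^k)>0$ and $k$ is large, then $\|y^k-\bar x\|\le\delta$. Minimality of $y^k$ gives, for all $y\in X$,
$$
f(y)\ge f(y^k)-\Big(\frac\delta8+\frac{u_k}{\theta_k}\Big)\|y-y^k\|-\frac{\|y-y^k\|^2}{2\theta_k}.
$$
If $u_k/\theta_k<\delta/2$, then $y^k$ would be a local minimizer of $f+\delta\|\cdot-y^k\|$ over $X$. This contradicts the choice of $\delta$ and proves (4.17).

The hypothesis of Lemma 4.5(2) now holds. It is trivial if $\chi(x^k)=0$, and otherwise
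$$
\chi(x^k)-\chi(y^k)\le\tfrac\delta8u_k\le\frac{u_k^2}{4\theta_k}.
$$
Consequently $f(x^k)+\chi(x^k)$ converges, and $\sum_k\gamma_k(u_k/\theta_k)^2<\infty$.

Since $f(x^k)$ converges, so does $\chi(x^k)$, and its limit must be $\chi(\bar x)>0$. By (4.17), $u_k/\theta_k\ge\delta/2$ for all large $k$. Hence $\sum_k\gamma_k<\infty$, which contradicts (1.3). This proves item 3.

The first assertion of the theorem follows from item 2 if $N_\infty=\infty$. Otherwise it follows from item 3 and the compactness of $\Omega$. ∎

## 5 The classical ALM as a limiting case

For $\bar f=\infty$ there are no restarts, and Algorithm 1 is the classical ALM with a truncated inner loop. Under MFCQ it can be analyzed without any growth condition.

**Theorem 5.1 (Complexity for a constant budget).** Suppose that Assumption 2.1 holds and that (2.1) holds at every $x\in X$. Let $N_k\equiv N$, $\bar f=\infty$, $\lambda^0=0$ and $\sigma\le1/(6L^2)$. There are $\bar\rho,C>0$ such that, for every nondecreasing sequence $(\rho_k)$ with $\rho_0\ge\bar\rho$, the value $\sigma$ is never halved and
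$$
\sum_{k<T}\frac{R(x^k)^2}{\rho_k}\le C\Big(1+\sum_{k<T}\frac1{\rho_k^3}\Big)\qquad\text{for all }T\ge1. \tag{5.1}
$$
In particular, $\rho_k\equiv\max\{\bar\rho,T^{1/3}\}$ gives $\min_{k<T}R(x^k)=O(T^{-1/3})$, so $O(\varepsilon^{-3})$ gradient evaluations yield an $\varepsilon$-KKT point.

*Proof.* Constants may depend on the problem, $N$ and $\sigma$, but not on $(\rho_k)$. We enlarge $\bar\rho\ge1$ as needed.

*Claim 1: with $w_k\equiv w$ and $E_k:=\big(\|\lambda^k\|^2/\rho_k^2+w\,d(x^k)^2\big)^{1/2}$, there are $\zeta\in(0,1)$ and $B>0$ such that*
$$
E_{k+1}\le\zeta E_k+(1-\zeta)B/\rho_k\qquad\text{for all }k. \tag{5.2}
$$

There is $\varepsilon_1>0$ with the following property. If $x\in\Omega$ and a unit vector $e\in K^\circ$ satisfy $d(x)\le\varepsilon_1$ and $\langle e,c(x)\rangle\ge-\varepsilon_1$, then some $y\in\Omega$ satisfies $\langle e,J(x)(y-x)\rangle\le-\varepsilon_1$. Otherwise a limit of counterexamples would violate (2.1).

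Suppose that $E_k+1/\rho_k\le\varepsilon_0$ for a sufficiently small constant $\varepsilon_0\le1$. Then $L_k\le3L^2\rho_k$, so $\sigma$ is not halved. By (4.10), $\ell_k/\rho_k\le C\varepsilon_0$, so (4.8) and (4.11) apply. Dividing (4.8) by $\rho_k^2$ gives
$$
\|\lambda^{k+1}\|^2/\rho_k^2+w\,d(x^{k+1})^2+\tfrac12wq^ND_k\le E_k^2+C\rho_k^{-2}. \tag{5.3}
$$

Let $\Lambda=\Lambda_k(x^k)$. By (4.3), $\|\Lambda\|/\rho_k$ and $\|r_k(x^k)\|$ are at most $C\varepsilon_0$. If $\Lambda\ne0$, then by (4.1) the property above applies to $x^k$ and $e=\Lambda/\|\Lambda\|$. With the resulting $y$, optimality of the first inner step gives
$$
\begin{aligned}
0&\le\langle\nabla f_1(x^k)+J(x^k)^\top\Lambda+\Delta^0/\eta_k,\ y-z^1\rangle+f_2(y)-f_2(z^1)\\
&\le-\varepsilon_1\|\Lambda\|+L\|\Lambda\|\,\|\Delta^0\|+(2L+\|\Delta^0\|/\eta_k)\operatorname{diam}\Omega.
\end{aligned}
$$
In all cases, therefore, $\|\Lambda\|\le C(1+\rho_k\|\Delta^0\|)$. Since $\lambda^k=\Lambda-\rho_kr_k(x^k)$ and $d(x^k)^2\le C_0D_k$, we get $E_k^2\le C(D_k+\rho_k^{-2})$. Inserting this in (5.3) gives (5.2) for this $k$.

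Finally, $E_0=0$. If $\bar\rho\ge(B+1)/\varepsilon_0$, induction gives $E_k\le B/\rho_0$, and the argument applies to every $k$.

*Claim 2: call $k$ regular if $E_k\le2B/\rho_k$. The sums of $E_k$ and of $1/\rho_k$ over the irregular indices are at most $C$.*

Let $\bar E_k:=\max\{E_k,B/\rho_k\}$. By (5.2) and monotonicity of the penalties,
$$
\bar E_{k+1}\le\zeta\bar E_k+(1-\zeta)B/\rho_k\le\bar E_k.
$$
At an irregular index the decrease is at least $(1-\zeta)E_k/2$, and $1/\rho_k\le E_k/(2B)$. The claim follows.

At a regular index, (4.10) and (5.3) give, for some constant $\bar\ell$,
$$
\ell_k\le\bar\ell,\qquad\|\lambda^k\|+\|\lambda^{k+1}\|\le C,\qquad d(x^k)+\|x^{k+1}-x^k\|\le C/\rho_k. \tag{5.4}
$$

We now use an envelope in which the constraint is shifted by a multiple of the multiplier. Set
$$
M:=12\kappa L,\qquad\theta:=\min\Big\{\frac1{16\bar\ell},\frac1{2L(1+M)}\Big\},\qquad t_k:=\frac{\gamma_k}\theta,\qquad b^k:=\frac{t_k\lambda^k}{\rho_k}.
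$$
For large $\bar\rho$ we have $t_k\le1$, and hence $\|b^k\|\le E_k$. Define
$$
F(y,b):=f(y)+M\|\Pi(c(y)-b)\|,\qquad P(x,b):=\min_{y\in\Omega}\Big\{F(y,b)+\frac{\|y-x\|^2}{2\theta}\Big\},
$$
$$
U_k:=P(x^k,b^k)+\frac{t_k}{2\rho_k}\|\lambda^k\|^2.
$$
Then $P$ is Lipschitz on $\Omega\times\mathbb R^{p+m}$, $U_0\le f(x^0)$, and $U_k\ge f^\star$. Let $y^k$ attain $P(x^k,b^k)$, and let $u_k:=\|y^k-x^k\|$.

*Claim 3: $v(y^k)\le4\|b^k\|$.*

Comparing $y^k$ with a nearest feasible point to $x^k$ gives
$$
u_k^2\le2\theta L(u_k+d(x^k))+2\theta M\|b^k\|+d(x^k)^2.
$$
For large $\bar\rho$ we thus have $u_k\le3L\theta$ and $d(y^k)\le4L\theta$. Comparing $y^k$ with its own nearest feasible point then gives
$$
Mv(y^k)\le2M\|b^k\|+\Big(L+\frac{2u_k+d(y^k)}{2\theta}\Big)d(y^k)\le2M\|b^k\|+6L\kappa\,v(y^k).
$$
Since $6L\kappa=M/2$, the claim follows.

*Claim 4: at irregular indices $U_{k+1}\le U_k+CE_k$, and at regular indices*
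$$
U_{k+1}\le U_k-\frac{t_k}{16\theta}u_k^2+C\rho_k^{-3}+C(\rho_k^{-2}-\rho_{k+1}^{-2}). \tag{5.5}
$$

At an irregular index, $E_{k+1}\le E_k\le1$, and (5.3) gives $\|x^{k+1}-x^k\|\le CE_k$. The second term of $U_{k+1}$ is at most $CE_{k+1}^2$. The first assertion now follows from the Lipschitz continuity of $P$.

Let $k$ be regular, write $t=t_k$ and $y=y^k$, and put
$$
\tilde y:=(1-t)y+tx^{k+1},\qquad\tilde b:=(1-t)b^k+tr^{k+1}.
$$
By (4.1), $F(x^{k+1},r^{k+1})=f(x^{k+1})$. At $\tilde y$, each of $f_1$ and $c$ differs from its linear interpolation by at most $\frac{Lt}2\|x^{k+1}-y\|^2$. Convexity of $f_2$ and of $\|\Pi(\cdot)\|$, together with $F\ge f$, therefore gives
$$
F(\tilde y,\tilde b)\le F(y,b^k)+t[f(x^{k+1})-f(y)]+\frac t{4\theta}\|x^{k+1}-y\|^2.
$$
Also $\|\tilde y-x^{k+1}\|^2\le(1-t)\|y-x^{k+1}\|^2$. Bound $P(x^{k+1},b^{k+1})$ using the point $\tilde y$, and add (4.11) divided by $\theta$. The terms $t[f(x^{k+1})-f(y)]$ cancel, and we obtain
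$$
U_{k+1}\le U_k-\frac t{4\theta}\|x^{k+1}-y\|^2+t\bar\ell\big(u_k^2+4\|b^k\|\big)+M\|b^{k+1}-\tilde b\|.
$$
By (5.4), $\|x^{k+1}-y\|^2\ge\frac12u_k^2-C\rho_k^{-2}$ and $\|b^k\|\le C\rho_k^{-2}$. Moreover,
$$
b^{k+1}-\tilde b=tb^k-\frac{N\sigma}\theta(\rho_k^{-2}-\rho_{k+1}^{-2})\lambda^{k+1}.
$$
Together with $\bar\ell\le1/(16\theta)$, these estimates give (5.5).

To conclude, sum the inequalities of Claim 4 and use Claim 2. This bounds the sum of $u_k^2/\rho_k$ over the regular indices $k<T$ by the right-hand side of (5.1).

At a regular index, apply Lemma 2.3(1) at $y^k$ with $\varphi=\|\cdot-x^k\|^2/(2\theta)$. It yields $\lambda\in K^\circ$ with $\|\lambda\|\le M$ for which the first quantity in Definition 2.2 is at most $u_k/\theta$ at $y^k$. By Lipschitz continuity it is at most $Cu_k$ at $x^k$. Furthermore, $v(x^k)\le C/\rho_k$, and $\lambda_{p+i}=0$ if $g_i(x^k)<-Lu_k-\|b^k\|$. Hence $R(x^k)\le C(u_k+1/\rho_k)$.

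The function $R$ is bounded on $\Omega$, so by Claim 2 the irregular indices contribute at most $C$. This proves (5.1). ∎

Theorem 5.1 applies to penalties chosen during the run. With one penalty for all constraints and $r^0:=0$, the rule of [1] reads
$$
\rho_{k+1}=\begin{cases}\rho_k&\text{if }\|r^{k+1}\|\le\beta\|r^k\|,\\ \max\{\xi\rho_k,\phi(k+1)\}&\text{otherwise,}\end{cases} \tag{5.6}
$$
where $\beta\in(0,1)$ and $\xi\ge1$. We take $\phi\ge0$ nondecreasing. The textbook rule is the case $\xi>1$, $\phi\equiv0$.

**Corollary 5.2 (The adaptive rule).** In the setting of Theorem 5.1, use (5.6) with $\rho_0\ge\bar\rho$, $\xi=1$, and a positive unbounded $\phi$ such that $\sum_k1/\phi(k)=\infty$. Then $\liminf_kR(x^k)=0$.

*Proof.* Since $\rho_k\le\max\{\rho_0,\phi(k)\}$, we have $\sum_k1/\rho_k=\infty$. If the test in (5.6) fails infinitely often, then $\rho_k\to\infty$, and (5.1) gives the assertion.

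Otherwise $\rho_k$ is eventually constant, $r^k$ decays geometrically, and $\lambda^k$ converges. By (4.4) and (4.5), the inner steps tend to zero. The last statement of Lemma 4.1 then gives $R(x^k)\to0$. ∎

## 6 A linear program on which the method stalls

For $a\in(0,1]$ and $\vartheta\in(0,\frac12]$, consider
$$
\operatorname*{minimize}_{x\in[-1,1]^2}\ \vartheta(x_1+x_2)\quad\text{subject to}\quad ax_1=0, \tag{6.1}
$$
with $x^0=0$ and $\lambda^0=0$. Here $f_2$ is the indicator of the box. The problem satisfies Assumption 2.1 and MFCQ, and one can take $L=1$.

**Theorem 6.1 (Necessity).** Fix the initial value of $\sigma$. In each of the following cases, there are $a$ and $\vartheta$ such that $R\ge\vartheta$ at every inner and outer iterate of Algorithm 1 on (6.1).

1. The penalties are prescribed, $\sum_kN_k/\rho_k<\infty$, and $\bar f$ is arbitrary.
2. We have $N_k\equiv N$ and $\bar f=\infty$, and (5.6) is used with $\xi>1$ or with $\sum_k1/\phi(k)<\infty$. The same $a$ and $\vartheta$ then work for all larger values of $\rho_0$.

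*Proof.* An inner step changes $x_2$ by at most $\vartheta\eta_k$, and a restart resets it to zero. So $|x_2|\le\vartheta\sigma\sum_kN_k/\rho_k$ throughout. If $|x_2|\le\frac12$, the second component of the residual in Definition 2.2 equals $\vartheta$ for every multiplier. Choosing $\vartheta$ small proves case 1.

In case 2 we must show that the test in (5.6) fails often. Choose $a$ with $N\sigma a^2\le\frac12$. Then (3.1) always holds, and $\nu:=(1-\sigma a^2)^N\in[\frac12,1)$.

First consider the run without the box. With $r^k=ax_1^k$ and $\mu_k:=(\lambda^k+\vartheta/a)/\rho_k$, it satisfies
$$
r^{k+1}=\nu r^k-(1-\nu)\mu_k,\qquad\mu_{k+1}=\frac{\rho_k}{\rho_{k+1}}\,\nu(r^k+\mu_k). \tag{6.2}
$$
These linear maps are invertible and $\mu_0\ne0$, so $(r^k,\mu_k)$ never vanishes. In particular, two consecutive residuals cannot both be zero.

A direct computation shows that $\nu(r^k)^2+(1-\nu)\mu_k^2$ is multiplied by at most $\nu$ at each iteration. Hence $|x_1^k|\le\vartheta/(a^2\rho_0)$. The inner iterates obey the same bound, because their first coordinates lie between $x_1^k$ and $x_1^{k+1}$.

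Say that $k\ge1$ *passes* if $|r^k|\le\beta|r^{k-1}|$. In that case $r^{k-1}\ne0$, the ratio $\tau_k:=r^k/r^{k-1}$ lies in $[-\beta,\beta]$, and $\rho_k=\rho_{k-1}$. Then (6.2) gives $r^{k+1}=\nu(2r^k-r^{k-1})$.

If $k+1$ also passes, then $\tau_k\ne0$ and $\tau_{k+1}=2\nu-\nu/\tau_k$. A negative $\tau_k$ would give $\tau_{k+1}>1$. So $\tau_k>0$, and the arithmetic–geometric mean inequality yields
$$
\tau_{k+1}\le\tau_k-2(\sqrt\nu-\nu).
$$
Hence there is $n_0$, depending only on $\nu$, such that no $n_0$ consecutive indices all pass. For $k\ge n_0$ it follows that
$$
\rho_k\ge\max\{\rho_0\xi^{\lfloor k/n_0\rfloor},\ \phi(k-n_0)\}.
$$
Thus $\sum_k1/\rho_k\le S<\infty$, where $S$ does not depend on $\vartheta$ and remains valid if $\rho_0$ is increased.

Choose $\vartheta\le\frac12\min\{1,\ a^2\rho_0,\ 1/(N\sigma S)\}$. The run then stays in $[-\frac12,\frac12]^2$, so it coincides with the run on (6.1). This proves case 2. ∎

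## 7 Conclusions

Under an error bound, the augmented Lagrangian method does not need its subproblems solved, even when the constraints are nonconvex and the multipliers are left unbounded. For the penalty schedules of Assumption 3.1, it needs exactly that $\sum_kN_k/\rho_k$ diverge. With a capped gradient solver, the penalty should therefore grow no faster than about $k\log k$, or the cap should grow with it.

Several questions remain open. We do not know whether $\varepsilon$-KKT points are reached without the error bound, or whether the exponent in Theorem 5.1 is tight for this method. The analysis also uses proximal gradient steps and a single penalty. It does not cover quasi-Newton inner solvers or the particular line search used in the experiments of [1].

## Appendix A. Proof of Lemma 2.3

*Item 1.* Replace $f_1$ and $c$ by their linearizations at $y$. The resulting function is convex and differs from the original one by $o(\|x-y\|)$, so $y$ minimizes it. All its terms except $f_2$ are finite everywhere. The convex sum and chain rules therefore give the inclusion, with $\lambda/M$ a subgradient of $\operatorname{dist}(\cdot,K)$ at $c(y)-b$.

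Such a subgradient lies in $K^\circ$ and has norm at most one. It vanishes in each inequality coordinate where $c(y)-b$ is negative, because the distance is locally independent of that coordinate.

*Item 2.* Suppose the assertion fails. Then there are $\delta_i\to0$ in $(0,1)$ and $y^i\to\bar x$ in $X$ such that $y^i$ locally minimizes $f+\delta_i\|\cdot-y^i\|$ over $X$.

This function is $2L$-Lipschitz on $\Omega$. If $x\in\Omega$ is close to $y^i$, then so is a nearest feasible point to $x$. By the error bound, $y^i$ therefore locally minimizes $f+\delta_i\|\cdot-y^i\|+2L\kappa v$ over $\Omega$.

Item 1 with $b=0$ gives bounded multipliers $\lambda^i\in K^\circ$ with $\langle\lambda^i,c(y^i)\rangle=0$ and
$$
\operatorname{dist}\big(-\nabla f_1(y^i)-J(y^i)^\top\lambda^i,\ \partial f_2(y^i)\big)\le\delta_i.
$$
The graph of $\partial f_2$ is closed. Passing to a convergent subsequence shows that $\bar x$ is a KKT point, a contradiction. ∎
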